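\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb{R}}
\def\L{\mathcal{L}}
\def\E{\mathcal{E}}
\def\H{\mathcal{H}}
\def\Kh{\widehat K}
\def\fh{\hat f}
\def\uh{\hat u}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Sparse Multiple Kernel Learning with Dependent Kernels:\\ Geometric Convergence beyond the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many kernels an efficient algorithm needs in order to match the loss of the best combination of $s$ kernels from a large pool. Existing geometric rates are governed by a smallest eigenvalue, so one approximate linear dependence among the kernels can make them vacuous. We show that each such dependence costs only $O(s)$ additional kernels, however severe it is. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the correlation matrix of the kernels, and let $h=\min_r(r+1/\lambda_{r+1})$. For arbitrary kernels and labels, a deterministic greedy algorithm uses $O(sh)$ kernels and matches the best $s$-kernel loss up to an error that decays geometrically in the number of rounds. The best previous bound, which is linear in the condition number, is the case $r=0$ of our theorem. We also obtain a geometric rate when only the spectra of small groups of kernels are controlled, and we prove that the cost of the dependences cannot be made additive unless $\mathrm{P}=\mathrm{NP}$.
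\end{abstract}

\noindent\textbf{Keywords:} multiple kernel learning, sparse approximation, greedy algorithms, leverage scores

\section{Introduction}

A kernel classifier is only as good as its kernel. Multiple kernel learning (MKL) lets the data make this choice by combining members of a given pool \citep{lanckriet}. Every kernel in the combination must be evaluated at test time, which motivates sparse MKL \citep{sindhwani,jin}. Given an integer $s$, we look for a classifier with $d$ kernels, where $d$ is not much larger than $s$, whose loss is within $\epsilon$ of that of the best classifier with $s$ kernels.

\citet{jin} proposed a greedy coordinate descent method for this task and analyzed it through a quantity $\gamma$ that measures how close small groups of kernels are to linear dependence. Their main theorem asserts geometric convergence down to six times the excess loss of the best sparse classifier. They left a better measure of dependence for future work.

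Other guarantees for sparse optimization rest on assumptions of the same kind. In terms of a restricted condition number $\kappa$, forward selection needs $d=O(s\kappa\ln(1/\epsilon))$ features \citep{ssz} and hard thresholding needs $O(s\kappa^2)$ \citep{jain}. \citet{temlyakov} analyzes greedy selection under a related $\ell_1$ incoherence condition. The best bound we know of is $d=O(s\kappa)$, due to \citet{as21,as22}. \citet{lin} recently ruled out $O(s\kappa^{1-\eta})$ for every $\eta>0$, under a form of the Small-Set Expansion Hypothesis. A substantial improvement therefore calls for a different parameter. There is room for one, since a single pair of nearly equal kernels makes both $\gamma$ and $\kappa$ arbitrarily large.

The closest work in this direction is that of \citet{kelner23,kelner24}. They consider a well-specified sparse linear model with $m$ Gaussian covariates, whose covariance has condition number $\kappa$ apart from $r$ outlying eigenvalues. Up to logarithmic factors, their Lasso variants need $s\kappa+s^{O(s)}r$ samples when the covariance is known, and $s^4\kappa+s^2r$ samples when it is not. These are bounds on prediction error. They do not control the size of the output, and they do not apply to arbitrary data and labels.

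\textbf{Outline of contributions.}
\begin{itemize}
\item Suppose the kernels have restricted condition number $\kappa$ modulo a given subspace of dimension $r$. We show that $O(s(r+\kappa))$ kernels and $O(s\kappa\ln(1/\epsilon))$ rounds suffice (Theorem~\ref{thm:main}). With a spectral choice of the subspace, this gives $O(sh)$ kernels without any assumption. The parameter $h$ never exceeds $1/\lambda_1$, and it can equal $2$ when $\lambda_1=0$.
\item Suppose only that each group of polynomially many kernels has at most $r$ eigenvalues below $1/\kappa$, with no subspace given. Then $O(s^2(r+\kappa))$ kernels suffice (Theorem~\ref{thm:local}).
\item We show that the term $sr$ cannot be replaced by $O(s)+\mathrm{poly}(r)$ unless $\mathrm{P}=\mathrm{NP}$, and we bound the generalization error of the learned classifier.
\end{itemize}

Section~\ref{sec:setting} fixes the notation, and Section~\ref{sec:warmup} shows what goes wrong with plain greedy selection. The algorithm and its guarantees are in Section~\ref{sec:alg}, and open questions are in Section~\ref{sec:conc}. The longer proofs are in the appendices.

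\section{Problem Setting: Sparse MKL and the Correlation Matrix}\label{sec:setting}

We are given examples $(x_i,y_i)$, $i\in[N]$, with $|y_i|\le1$, and kernels $K_1,\dots,K_m$ with $K_j(x,x)\le1$. Let $\H_j$ be the reproducing kernel Hilbert space of $K_j$. A classifier is a sum $f=\sum_jf_j$ with $f_j\in\H_j$, and it uses kernel $j$ if $f_j\neq0$. For a fixed $\rho\ge0$, the objective is
\[
\L(f)=\E_N(f)+\frac\rho2\sum_{j=1}^m\|f_j\|_{\H_j}^2,\qquad \E_N(f)=\frac1{2N}\sum_{i=1}^N(f(x_i)-y_i)^2 .
\]
The main theorem of \citet{jin} concerns $\rho=0$. The choice $\rho>0$, as in \citet{sindhwani}, keeps the problem meaningful for kernel matrices of full rank. Throughout, $\fh$ minimizes $\L$ among classifiers that use at most $s\ge1$ kernels.

Write $\Kh_j=N^{-1}[K_j(x_a,x_b)]_{a,b}=U_j\Sigma_jU_j^\top$, where $\Sigma_j$ is positive diagonal of order $p_j$ and $U_j$ has orthonormal columns. Kernels with $\Kh_j=0$ are discarded. By the representer theorem we may take $f_j=\sum_ia_{ji}K_j(x_i,\cdot)$ with
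\[
a_j=N^{-1/2}U_j\Sigma_j^{-1/2}(\Sigma_j+\rho I)^{-1/2}u_j,\qquad u_j\in\R^{p_j}.
\]
Then $\|u_j\|^2=N^{-1}\sum_if_j(x_i)^2+\rho\|f_j\|_{\H_j}^2$. For $\rho=0$, $\|u_j\|$ is the empirical $\ell_2$ norm used by \citet{jin}. As a function of $u=(u_1,\dots,u_m)\in\R^n$, where $n=\sum_jp_j$, the objective is a quadratic whose Hessian $G$ has blocks
\[
G_{jj}=I,\qquad G_{ij}=B_i^\top B_j\quad(i\ne j),\qquad B_j=U_j\Sigma_j^{1/2}(\Sigma_j+\rho I)^{-1/2}.
\]
We call $G$ the \emph{correlation matrix} and denote its eigenvalues by $\lambda_1\le\dots\le\lambda_n$. Up to the form of the regularization, it is the matrix of kernel canonical correlation analysis \citep{bach}.

For $S\subseteq[m]$, we write $u_S$ and $G_{SS}$ for the restrictions to the blocks in $S$, and we pad vectors with zeros when needed. Supports are always sets of blocks. We put $\|v\|_G^2=v^\top Gv$. Running times of our algorithms count arithmetic operations and treat eigendecompositions as exact.

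\section{Warmup: One Dependence Defeats Greedy Selection}\label{sec:warmup}

Let $e_0,\dots,e_L$ be functions that are orthonormal on the sample, and let $\rho=0$. Up to scale, let the labels be $y=L^{-1/2}(e_1+\dots+e_L)$. Take the rank-one kernels spanned by $e_0,\dots,e_L$ and by
\[
e'=\sqrt{1-\eta^2}\,e_0+\eta y,\qquad 0<\eta<L^{-1/2}.
\]
The two kernels $e_0$ and $e'$ fit the labels exactly. A greedy method does not notice them. Its residual has inner product $0$ with $e_0$, at most $\eta$ with $e'$, and $L^{-1/2}$ with every unused $e_i$, $i\ge1$. It therefore selects a new $e_i$ at each step, and after $d\le L$ steps a fraction $1-d/L$ of the loss remains.

The pair $(e_0,e')$ has an eigenvalue below $1/L$, so a bound of order $s\kappa$ is no better than using the whole pool. Yet the nonzero eigenvalues of $G$ are those of $I+e'e'^\top$, so its spectrum is $0,1,\dots,1,2$. There is just one bad direction, and its eigenvector is concentrated on the two kernels that we need. This suggests using the bad directions to select kernels.

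\section{A Geometrically Convergent Algorithm for Dependent Kernels}\label{sec:alg}

Algorithm~\ref{alg:main} maintains two disjoint sets of at most $k$ kernels each: a working set $S$ and a growing set $T$ of \emph{exempt} kernels. It makes greedy exchanges in $S$ to decrease
\[
F_T(u)=\L(u)+\tfrac12\|u_{T^c}\|^2 .
\]
Kernels accumulate charge, and a kernel becomes exempt when its charge reaches one. It is charged for its share of the penalty and for its leverage in the nearly dependent directions. These directions are specified by an orthogonal projector $P(T)$ on the coordinates outside $T$, which we choose below.

\begin{algorithm}[t]
\caption{Greedy Exchange with Leverage Charges}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: size $k$, number of rounds $t$, rule $T\mapsto P(T)$
\STATE \textbf{Initialization}: $S=T=\emptyset$, $u=0$, and $c_j=0$ for $j\in[m]$
\FOR{$t$ rounds}
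\STATE With $P=P(T)$ and $0/0=0$, set $\displaystyle\pi_j=\frac{\tr P_{jj}}{\tr P}+\frac{\|u_j\|^2}{\|u_S\|^2}$ for $j\notin T$
\IF{$S\cup T\ne[m]$}
\STATE $j^+=\arg\max_{j\notin S\cup T}\|\nabla_j\L(u)\|$ and $S'=S\cup\{j^+\}$
\STATE If $|S|=k$, remove $j^-=\arg\min_{j\in S}\|u_j\|$ from $S'$
\STATE If some vector supported on $S'\cup T$ has smaller $F_T$ than $u$, set $S=S'$
\ENDIF
\STATE Add $k\pi_j/(2t)$ to $c_j$ for $j\notin T$; then set $T=\{j:c_j\ge1\}$ and $S=S\setminus T$
\STATE Let $u$ minimize $F_T$ over the vectors supported on $S\cup T$
\ENDFOR
\STATE \textbf{Output}: the classifier $f$ with coordinates $u$
\end{algorithmic}
\end{algorithm}

Several ingredients come from earlier work. Greedy exchange under a ridge penalty that is lifted from heavy coordinates is due to \citet{as21}, and \citet{as22} made the lifting gradual and deterministic. The accounting by charges is the classical one for covering problems \citep{bar}. \citet{kelner23} leave unpenalized a set of coordinates computed from the low eigenspace. Their set is built in advance to cover all sparse dependences, and their bound on its size is $(7s)^{2s+1}r$.

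The new step is a dichotomy that holds in every round. Either the exchange contracts the error, or the kernels of $\fh$ that are not yet exempt receive a fraction $\Omega(1/(r+\kappa))$ of the charge. Those kernels can absorb only $O(s)$ charge, so the second case cannot occur too often.

\subsection{Convergence Analysis}

The following lemma isolates what we need from the projectors. Its proof, in Appendix A, uses only that $\L$ is a nonnegative quadratic with $\L(0)\le1/2$ and $G_{jj}\preceq I$.

\begin{lemma}\label{lem:key}
Let $\uh$ be supported on $J$, where $|J|\le s$, and let $\alpha,\beta\ge1$. Suppose that for all disjoint sets $S,T$ of size at most $k$, with $J'=J\setminus T$ and $P=P(T)$, at least one of the following holds:
\begin{itemize}
\item[(a)] $P\ne0$ and $\tr P_{J'J'}\ge\tr P/\alpha$;
\item[(b)] $\|v_{J'}\|^2\le\beta\big(\|v_{S\setminus J}\|^2+\|v\|_G^2\big)$ for every $v$ supported on $S\cup T\cup J$.
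\end{itemize}
If $k\ge s\max(4\alpha,72\beta)$ and $t\ge4s$, then the output of Algorithm~\ref{alg:main} uses at most $2k$ kernels, and
\[
\L(u)-\L(\uh)\le\frac12\exp\left(-\frac{t}{24s\beta}\right).
\]
\end{lemma}

Our main theorem assumes nothing about the curvature of $\L$ along $r$ directions.

\begin{theorem}\label{thm:main}
Let $W\subseteq\R^n$ be a subspace of dimension $r$, let $\kappa\ge1$, and let $k\ge s\max(8r,216\kappa)$. Assume that
\begin{equation}\label{eq:cond}
\dist(v,W)^2\le\kappa\|v\|_G^2\quad\text{for every $v$ with at most $2k+s$ nonzero blocks.}
\end{equation}
Run Algorithm~\ref{alg:main} for $t\ge4s$ rounds, with $P(T)$ the projector onto $\{w_{T^c}:w\in W\}$. Then its output $f$ uses at most $d=2k$ kernels, and
\[
\L(f)-\L(\fh)\le\frac12\exp\left(-\frac{t}{72s\kappa}\right).
\]
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:key} to the coordinates $\uh$ of $\fh$, with $\alpha=\max(1,2r)$ and $\beta=3\kappa$. Fix $S$ and $T$. Since $\tr P\le r$, alternative (a) holds if $\tr P_{J'J'}>1/2$.

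Suppose instead that $\tr P_{J'J'}\le1/2$, and let $O=(T\cup J)^c$. Every $w\in W$ satisfies $w_{T^c}=Pw_{T^c}$. The rows of $P$ indexed by $J'$ have squared Frobenius norm $\tr P_{J'J'}$. Hence $\|w_{J'}\|^2\le\frac12(\|w_{J'}\|^2+\|w_O\|^2)$, that is, $\|w_{J'}\|\le\|w_O\|$.

Let $v$ be supported on $S\cup T\cup J$. By (\ref{eq:cond}), we can write $v=w+e$ with $w\in W$ and $\|e\|^2\le\kappa\|v\|_G^2$. Then
\[
\|v_{J'}\|\le\|w_O\|+\|e_{J'}\|\le\|v_O\|+\|e_O\|+\|e_{J'}\|\le\|v_{S\setminus J}\|+\sqrt{2\kappa}\,\|v\|_G .
\]
The Cauchy--Schwarz inequality gives (b), because $1+2\kappa\le3\kappa$.
\end{proof}

The number of kernels does not depend on the accuracy, and the rate does not depend on $r$. For $W=\{0\}$, condition (\ref{eq:cond}) is the usual restricted eigenvalue condition, and we recover the $O(s\kappa)$ bound of \citet{as21} for blocks of any size. A valid $W$ can always be read off from $G$.

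\begin{corollary}\label{cor:h}
Let $h=\min_{0\le r<n}(r+1/\lambda_{r+1})$, where $1/0=\infty$. For any kernels, any labels and any $\epsilon\in(0,1/2)$, Algorithm~\ref{alg:main} finds in $O(sh\ln(1/\epsilon))$ rounds a classifier $f$ with at most $2\lceil216sh\rceil$ kernels and $\L(f)\le\L(\fh)+\epsilon$. Moreover,
\[
h\le\min\Big\{\frac1{\lambda_1},\ \ 2+4\sum_{i\ne j}\|G_{ij}\|_F^2,\ \ 2+6\ln\frac1{\det G}\Big\}.
\]
\end{corollary}

\begin{proof}
Since $\tr G=n$, we have $\lambda_1\le1\le\lambda_n$, and so $1\le h\le n$. Let $r$ attain the minimum, and let $W$ be spanned by the $r$ lowest eigenvectors. Then $r\le h$, and (\ref{eq:cond}) holds with $\kappa=h$. This proves the first claim.

The bound $h\le1/\lambda_1$ is the choice $r=0$. Next let $r$ be the number of eigenvalues below $1/2$, so that $h\le r+2$. We have $\|G-I\|_F^2\ge r/4$. Using $\tr G=n$ again,
\[
\ln(1/\det G)=\sum_i(\lambda_i-1-\ln\lambda_i)\ge r(\ln2-1/2)\ge r/6. \qedhere
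\]
\end{proof}

In the example of Section~\ref{sec:warmup} we have $h=s=2$, so a constant number of kernels gives any desired accuracy.

\medskip\noindent\textbf{Remark:} We compare with \citet{jin}, taking $\rho=0$. Their proof uses the bound $\sum_j\|z_j\|\le\gamma\|\sum_j\Kh_jz_j\|$ for all $z_j\in\mathrm{range}(\Kh_j)$ of which at most $2d$ are nonzero. Since $\Kh_j\preceq I$, this implies (\ref{eq:cond}) with $W=\{0\}$ and $\kappa=\gamma^2$. Unlike $\gamma$, condition (\ref{eq:cond}) is unaffected by small eigenvalues of the individual $\Kh_j$. If $\varepsilon^*$ is the excess loss of $\fh$ over the unconstrained minimum, our bound on the excess loss tends to $\varepsilon^*$, where theirs is $6\varepsilon^*$.

Their statement takes $d=s$, with the rate $\exp(-\Omega(d/\gamma))$. Its proof loses a square on $\gamma$, and that rate does not hold for their algorithm. To see this, let $d=m=N$ be a power of $4$, let $\Kh_j$ be half the projector onto the $j$th Walsh function, and let the labels be a bent function, so that all Walsh coefficients have equal magnitude. Then $\gamma=2\sqrt d$ and $\varepsilon^*=0$. Their $d$ steps halve each residual coefficient once and leave a loss of $1/8$. Like the rest of the literature, we therefore distinguish $d$ from $s$.

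\medskip
A strong component shared by all kernels produces a few large eigenvalues and pushes the others down. Such components cost only an additive term. The proof is in Appendix B.

\begin{proposition}\label{prop:large}
Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of the Hessian of $\L$ after any given invertible change of coordinates within the blocks. Let $r+q<n$ and $\mu_{r+1}>0$. A classifier $f$ with $\L(f)\le\L(\fh)+\epsilon$ that uses
\[
2q+O\big(s\,(r+\mu_{n-q}/\mu_{r+1})\big)
\]
kernels can be found in time polynomial in $N$, $m$ and $\ln(1/\epsilon)$.
\end{proposition}

\subsection{Convergence under a Local Spectral Condition}

When $\rho=0$ and $n$ is much larger than $N$, the matrix $G$ has a large null space and $h$ is large. Theorem~\ref{thm:main} still applies, but $W$ must be supplied. The next result needs no subspace. Like the condition of \citet{jin}, its hypothesis involves only groups of kernels of bounded size.

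\begin{theorem}\label{thm:local}
Let $p=\max_jp_j$ and $\kappa\ge1$. Assume that $G_{QQ}$ has at most $r$ eigenvalues below $1/\kappa$ for every set $Q$ of at most $D=2^{17}ps^2(r+1)\kappa$ kernels. Let $k=\lceil7200s^2(r+\kappa)\rceil$. There is a rule $T\mapsto P(T)$, computable in polynomial time from $G$, $s$ and $\kappa$, with the following property. For every $t\ge4s$, Algorithm~\ref{alg:main} returns a classifier $f$ with at most $2k$ kernels and
\[
\L(f)-\L(\fh)\le\tfrac12\exp(-3t/k).
\]
\end{theorem}

The rule, given in Appendix C, looks for dependences by regressing each kernel on the others. \citet{kelner24} use a test of this kind to rescale covariates. We collect the dependences into a subspace and show that its dimension never exceeds $4r$.

\subsection{Lower Bounds}

The exponent of $h$ in Corollary~\ref{cor:h} cannot be lowered under the hypothesis of \citet{lin}. Fix $C\ge1$ and $\eta\in(0,1]$. Their Lemmas 3.1 and 5.1 and Theorem 4.1 give hard least squares instances whose Hessian has spectrum in $[c,2+c]$, even when $Cs(1+2/c)^{1-\eta}$ features are allowed. These instances have $h\le1/\lambda_1\le1+2/c$.

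One might still hope to pay for each dependence once, rather than $s$ times. This is impossible even for $\kappa=1$, as we prove in Appendix D.

\begin{proposition}\label{prop:hard}
Fix an integer $C\ge1$. Consider rational instances with $\rho=0$, rank-one kernels, $\lambda_{r+1}\ge1$ and $\L(\fh)=0$. Unless $\mathrm P=\mathrm{NP}$, no algorithm always finds a classifier with at most $Cs+r^C$ kernels and loss at most $\epsilon$ in time polynomial in the input length and $\ln(1/\epsilon)$.
\end{proposition}

\subsection{Generalization Bound}

Suppose now that the examples are independent and identically distributed. Let $\E$ denote the expected loss, and let $\bar f$ be $f$ clipped to $[-1,1]$. A standard argument turns our optimization guarantees into risk bounds.

\begin{theorem}\label{thm:gen}
Fix $d$, $R>0$, and a classifier $g$ with at most $s$ kernels and $\sum_j\|g_j\|_{\H_j}\le R$. Let $\rho=6\sqrt{d/N}/R$. With probability at least $1-\delta$, every $f$ with at most $d$ kernels and $\L(f)\le\L(\fh)+\epsilon$ satisfies
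\[
\E(\bar f)-\E(g)\le\epsilon+6(R+1)\sqrt{\frac dN}+\sqrt{\frac{2d\ln m}N}+2(R+1)^2\sqrt{\frac{\ln(2/\delta)}N}.
\]
\end{theorem}

\noindent\textbf{Remark:} The theorem covers the output of Algorithm~\ref{alg:main} on any sample with $d\ge2\lceil216sh\rceil$. For fixed $R$ and $\delta$, the additive term is $O(\sqrt{d\ln m/N})$, compared with $O(d\sqrt{\ln m/N})$ in \citet{jin}.

\begin{proof}
We use the following bound \citep[Theorem 3.3]{mohri}. For a class of $[0,2]$-valued functions with Rademacher complexity $\mathfrak R$, with probability at least $1-\delta'$, no expectation exceeds its empirical mean by more than $2\mathfrak R+\sqrt{2\ln(1/\delta')/N}$.

Fix a nonempty set of at most $d$ kernels and an integer $B\ge1$. The classifiers on this set with $\sum_j\|f_j\|_{\H_j}^2\le B^2$ have Rademacher complexity at most $B\sqrt{d/N}$. The clipped loss is $2$-Lipschitz, so the contraction inequality gives $\mathfrak R\le2B\sqrt{d/N}$. Take $\delta'=\delta2^{-B-1}m^{-d}$ and a union bound over all sets and all $B$. Since $\E_N(\bar f)\le\E_N(f)$, with probability at least $1-\delta/2$ we have
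\[
\E(\bar f)\le\E_N(f)+6(b+1)\sqrt{d/N}+\sqrt{2(d\ln m+\ln(2/\delta))/N}
\]
for all $f$ with at most $d$ kernels, where $b^2=\sum_j\|f_j\|_{\H_j}^2$. Because $6b\sqrt{d/N}=\rho Rb\le\rho(b^2+R^2)/2$ and $\L(\fh)\le\L(g)$,
\[
\E_N(f)+6b\sqrt{d/N}\le\L(f)+\rho R^2/2\le\E_N(g)+\epsilon+6R\sqrt{d/N}.
\]
Finally, Hoeffding's inequality gives $\E_N(g)\le\E(g)+(R+1)^2\sqrt{\ln(2/\delta)/(8N)}$ with probability at least $1-\delta/2$. Adding the bounds proves the claim.
\end{proof}

\section{Conclusion}\label{sec:conc}

Geometric convergence in sparse MKL does not require the kernels to be independent. The condition number can be replaced by $\min_r(r+1/\lambda_{r+1})$, so that isolated dependences are counted and their severity is irrelevant. We leave two questions open. Proposition~\ref{prop:hard} excludes an additive cost, but it does not show that the cost must be linear in $r$. We also do not know whether the number of kernels in Theorem~\ref{thm:local} can be made linear in $s$ while $D$ stays polynomial.

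\begin{thebibliography}{99}\small
\bibitem[Arora et~al.(1997)]{arora} S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{Journal of Computer and System Sciences}, 54(2), 1997.
\bibitem[Axiotis and Sviridenko(2021)]{as21} K.~Axiotis and M.~Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. \emph{Journal of Machine Learning Research}, 22, 2021. arXiv:2006.14571.
\bibitem[Axiotis and Sviridenko(2022)]{as22} K.~Axiotis and M.~Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. In \emph{ICML}, 2022. arXiv:2204.08274.
\bibitem[Bach and Jordan(2002)]{bach} F.~Bach and M.~Jordan. Kernel independent component analysis. \emph{Journal of Machine Learning Research}, 3, 2002.
\bibitem[Bar-Yehuda and Even(1981)]{bar} R.~Bar-Yehuda and S.~Even. A linear-time approximation algorithm for the weighted vertex cover problem. \emph{Journal of Algorithms}, 2(2), 1981.
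\bibitem[Bhaskara et~al.(2023)]{bhaskara} A.~Bhaskara, S.~Mahabadi, and A.~Vakilian. Tight bounds for volumetric spanners and applications. In \emph{NeurIPS}, 2023.
\bibitem[Jain et~al.(2014)]{jain} P.~Jain, A.~Tewari, and P.~Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In \emph{NIPS}, 2014.
\bibitem[Jin et~al.(2013)]{jin} R.~Jin, T.~Yang, and M.~Mahdavi. Sparse multiple kernel learning with geometric convergence rate. arXiv:1302.0315, 2013.
\bibitem[Kelner et~al.(2023)]{kelner23} J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. Feature adaptation for sparse linear regression. arXiv:2305.16892, 2023.
\bibitem[Kelner et~al.(2024)]{kelner24} J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409, 2024.
\bibitem[Lanckriet et~al.(2004)]{lanckriet} G.~Lanckriet, N.~Cristianini, P.~Bartlett, L.~El Ghaoui, and M.~Jordan. Learning the kernel matrix with semidefinite programming. \emph{Journal of Machine Learning Research}, 5, 2004.
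\bibitem[Lin et~al.(2026)]{lin} H.~Lin, V.~Mirrokni, and D.~Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
\bibitem[Mohri et~al.(2018)]{mohri} M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.
\bibitem[Shalev-Shwartz et~al.(2010)]{ssz} S.~Shalev-Shwartz, N.~Srebro, and T.~Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM Journal on Optimization}, 20(6), 2010.
\bibitem[Sindhwani and Lozano(2011)]{sindhwani} V.~Sindhwani and A.~Lozano. Non-parametric group orthogonal matching pursuit for sparse learning with multiple kernels. In \emph{NIPS}, 2011.
\bibitem[Temlyakov(2013)]{temlyakov} V.~Temlyakov. Sparse approximation and recovery by greedy algorithms in Banach spaces. arXiv:1303.6811, 2013.
\end{thebibliography}

\section*{Appendix A. [Proof of Lemma~\ref{lem:key}]}

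The scores $\pi_j$ sum to at most $2$ in each round, so the total charge never exceeds $k$. Thus $|T|\le k$. We also have $|S|\le k$, which bounds the number of kernels by $2k$.

Let $\Gamma=F_T(u)-\L(\uh)$. Initially $\Gamma\le1/2$. An exchange is accepted only if it lowers the minimum of $F_T$. Exempting kernels lowers $F_T$ pointwise and does not shrink $S\cup T$. Hence $\Gamma$ never increases.

Consider the state at the start of a round, and let $g=\nabla\L(u)$. Since $u$ minimizes $F_T$ on $S\cup T$, we have $g_T=0$ and $g_S=-u_S$. Put
\[
a=\|u_{S\setminus J}\|,\qquad b=\|u_{S\cap J}\|,\qquad X=a^2+b^2,\qquad\theta=\max_{j\notin S\cup T}\|g_j\|,
\]
with $\theta=0$ if $S\cup T=[m]$. Call the round \emph{good} if (b) holds and $b^2\le X/(16\beta)$, and \emph{bad} otherwise.

\paragraph{Progress of an exchange.} We claim that every round decreases $\Gamma$ by at least
\begin{equation}\label{eq:gain}
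\frac{\theta^2}6-\frac{3X}{2k}.
\end{equation}
This is clear if $\theta=0$. Otherwise let $w$ have the block $-g_{j^+}/3$ in position $j^+$ and, if $|S|=k$, the block $-u_{j^-}$ in position $j^-$. All its other blocks are zero. Then $u+w$ is supported on $S'\cup T$, and $\|w\|^2\le\theta^2/9+X/k$. Since $w$ has at most two nonzero blocks and $G_{jj}\preceq I$, we have $\|w\|_G^2\le2\|w\|^2$. The gradient of $F_T$ at $u$ vanishes on $S$ and equals $g_{j^+}$ on block $j^+$. Therefore
\[
F_T(u+w)-F_T(u)\le-\frac{\theta^2}3+\frac32\|w\|^2\le-\frac{\theta^2}6+\frac{3X}{2k}.
\]

\paragraph{Good rounds contract the error.} Let $v=\uh-u$. On $S\setminus J$, both $v$ and $g$ equal $-u$. So $\langle g,v\rangle=a^2+\langle g_{J'},v_{J'}\rangle$. Expanding $\L(\uh)$ around $u$ gives
\[
\Gamma=\frac X2-a^2-\langle g_{J'},v_{J'}\rangle-\frac12\|v\|_G^2 .
\]
We have $\|g_{J'}\|^2\le b^2+s\theta^2$. In a good round, (b) yields
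\[
|\langle g_{J'},v_{J'}\rangle|\le\beta\|g_{J'}\|^2+\frac{\|v_{J'}\|^2}{4\beta}\le\beta(b^2+s\theta^2)+\frac{a^2+\|v\|_G^2}4 .
\]
Substituting $a^2=X-b^2$, and using $\beta+3/4\le2\beta$ and $b^2\le X/(16\beta)$, we obtain
\[
\Gamma\le\beta s\theta^2+\Big(\beta+\frac34\Big)b^2-\frac X4\le\beta s\theta^2-\frac X8\le6\beta s\Big(\frac{\theta^2}6-\frac{3X}{2k}\Big).
\]
The last step uses $k\ge72\beta s$. By (\ref{eq:gain}), a good round multiplies $\max(\Gamma,0)$ by at most $1-1/(6\beta s)$.

\paragraph{Bad rounds are few.} In a bad round, either (a) holds or $b^2>X/(16\beta)$. In both cases
\[
\sum_{j\in J'}\pi_j\ge\frac1{\max(\alpha,16\beta)}\ge\frac{4s}k,
\]
so $J'$ receives a charge of at least $2s/t$. There are at most $s$ rounds in which an element of $J$ becomes exempt. In every other bad round, $\sum_{j\in J}\min(c_j,1)$ grows by at least $2s/t$. This sum is nondecreasing and at most $s$. Hence there are at most $s+t/2\le3t/4$ bad rounds.

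At least $t/4$ rounds are therefore good. At the end,
\[
\L(u)-\L(\uh)\le\Gamma\le\frac12\Big(1-\frac1{6\beta s}\Big)^{t/4}\le\frac12\exp\Big(-\frac t{24s\beta}\Big).
\]

\section*{Appendix B. [Proof of Proposition~\ref{prop:large}]}

If the stated number of kernels is at least $m$, we minimize $\L$ over all kernels. So assume it is smaller; in particular, $2q<m$. We first select $2q$ kernels by a block version of the determinant exchange method for volumetric spanners \citep{bhaskara}. This step is skipped if $q=0$.

Let $\widetilde G$ be the Hessian in the given coordinates. Let the rows of $V\in\R^{q\times n}$ be its top $q$ orthonormal eigenvectors, and let $V_j$ be the $j$th block of columns. For $A\subseteq[m]$, put $M_A=\sum_{j\in A}V_jV_j^\top\preceq I$. Gram--Schmidt with largest pivots selects $q$ columns of $V$ whose squared pivots are all at least $1/n$, because the residual has squared Frobenius norm at least $1$ before each choice. Taking their blocks and adding arbitrary ones gives a set $A$ with $|A|=2q$ and $\det M_A\ge n^{-q}$.

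Suppose that $\|V_j^\top M_A^{-1}V_j\|>3$ for some $j\notin A$. Passing to $A'=A\cup\{j\}$ multiplies the determinant by more than $4$. The traces of $V_i^\top M_{A'}^{-1}V_i$, $i\in A'$, sum to $q$, so one of them is at most $1/2$. Removing that $i$ multiplies the determinant by $\det(I-V_i^\top M_{A'}^{-1}V_i)\ge1/2$. Each exchange thus at least doubles the determinant, and after at most $q\log_2n$ exchanges no such $j$ remains.

Now let $v$ be supported on a single block $j\notin A$. The vector $z=V_A^\top M_A^{-1}V_jv_j$ is supported on $A$ and satisfies $\|z\|^2\le3\|v\|^2$ and $V(v-z)=0$. It follows that
\[
(v-z)^\top\widetilde G(v-z)\le4\mu_{n-q}\|v\|^2 .
\]
Minimizing $\L$ over the blocks in $A$ leaves a nonnegative quadratic in the other blocks, with value at most $1/2$ at zero. Its Hessian $H$ satisfies $x^\top Hx=\min\{v^\top\widetilde Gv:v_{A^c}=x\}$. By the last display, $H_{jj}\preceq4\mu_{n-q}I$.

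Let $W$ be the restriction to $A^c$ of the span of the $r$ lowest eigenvectors of $\widetilde G$. Restriction does not increase distances, so $\mu_{r+1}\dist(x,W)^2\le x^\top Hx$ for all $x$. After rescaling the variables by $2\sqrt{\mu_{n-q}}$, Theorem~\ref{thm:main} applies with $\kappa=4\mu_{n-q}/\mu_{r+1}$. Adding back the kernels in $A$ completes the proof.

\section*{Appendix C. [Proof of Theorem~\ref{thm:local}]}

Fix $T$ with $|T|\le k$. Let $H$ be the Schur complement of $G$ on the coordinates outside $T$, so that $x^\top Hx=\min\{\|v\|_G^2:v_{T^c}=x\}$. Then $H\succeq0$ and $H_{jj}\preceq I$.

For $Q\subseteq T^c$ with $|Q|\le D-k$, the matrix $H_{QQ}$ has at most $r$ eigenvalues below $1/\kappa$. Indeed, the minimizer $v$ can be chosen linear in $x$. This map is injective, and $\|v\|\ge\|x\|$. A subspace of dimension $r+1$ on which $x^\top Hx<\|x\|^2/\kappa$ for $x\neq0$ would therefore lift to such a subspace for $G$ on $Q\cup T$, contrary to the hypothesis.

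\paragraph{The rule.} Let $\xi=1/(40s)$, and let $E_j$ be the matrix with $E_j^\top x=x_j$. Start from $P=0$. Put $M=\kappa H+P$, so that $M_{ii}\preceq2\kappa I$. Test each $j\notin T$ by setting $Q=\{j\}$ and repeating the following steps.
\begin{enumerate}
\item If $M_{QQ}$ has an eigenvalue below $1/8$, stop and return a corresponding unit eigenvector, which we call a \emph{witness}.
\item Otherwise let $Y$ equal $M_{QQ}^{-1}(E_j)_Q$ on the rows in $Q$ and zero elsewhere, and let $Z=E_j-MY$. If every block of rows $Z_i$ has $\|Z_i\|_F\le\xi$, stop and say that $j$ \emph{passes}.
\item Otherwise add to $Q$ an index $i$ with $\|Z_i\|_F>\xi$. This index is new, since $Z_Q=0$.
\end{enumerate}
Whenever a witness is found, replace $P$ by the projector onto the span of all witnesses found so far, update $M$, and restart the tests. When all $j\notin T$ pass, return $P(T)=P$.

\paragraph{Each test is short.} The matrix $Y$ maximizes $2\tr(E_j^\top Y)-\tr(Y^\top MY)$ among matrices supported on the rows in $Q$. The maximum is $\tr(M_{QQ}^{-1})_{jj}$, which lies in $[0,8p]$ whenever step 2 is reached. Adding $Z_i/(2\kappa)$ to block $i$ of $Y$ raises this objective by at least $\|Z_i\|_F^2/(2\kappa)>\xi^2/(2\kappa)$. So every test stops with
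\[
|Q|\le n_0:=2+25600\,ps^2\kappa .
\]

\paragraph{There are at most $4r$ witnesses.} Suppose that $x^1,\dots,x^{4r+1}$ are found, and let $Q$ be the union of their supports. Since $r+\kappa\le(r+1)\kappa$, we have $|Q|\le(4r+1)n_0\le D-k$. Let $\Pi$ project onto the eigenvectors of $H_{QQ}$ with eigenvalues below $1/\kappa$. Then $\tr\Pi\le r$.

Let $P^l$ be the projector in use when $x^l$ is found. By the definition of a witness,
\[
\|x^l-\Pi x^l\|^2+\|P^lx^l\|^2\le(x^l)^\top(\kappa H+P^l)x^l<1/8 .
\]
The vectors $z^l=x^l-P^lx^l$ are mutually orthogonal and have norm at most $1$. They also satisfy
\[
\|\Pi z^l\|\ge1-\|x^l-\Pi x^l\|-\|P^lx^l\|>1/2 .
\]
Hence $r\ge\sum_l\|\Pi z^l\|^2>(4r+1)/4$, a contradiction. The rule thus returns a projector with $\tr P\le4r$. It runs in polynomial time, since there are at most $n$ restarts and each test has at most $m$ steps.

\paragraph{The hypothesis of Lemma~\ref{lem:key}.} Take $\alpha=\max(1,512sr)$ and $\beta=k/(72s)$, so that $k\ge s\max(4\alpha,72\beta)$. Let $\ell=\tr P_{J'J'}$. If $\ell>1/(128s)$, then (a) holds. So assume that $\ell\le1/(128s)$.

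Each $j\notin T$ passes, which gives $E_j=MY+Z$ with $Y^\top MY=(M_{QQ}^{-1})_{jj}\preceq8I$. Thus, for every $x$,
\begin{equation}\label{eq:pass}
\|x_j\|\le\sqrt{8\,x^\top Mx}+\xi\sum_i\|x_i\| .
\end{equation}
Let $v$ be supported on $S\cup T\cup J$. Put $x=v_{T^c}$, $z=\|v_{J'}\|$ and $a=\|v_{S\setminus J}\|$. Then
\[
x^\top Hx\le\|v\|_G^2,\qquad\|Px\|^2\le2a^2+2\ell z^2,\qquad\Big(\sum_i\|x_i\|\Big)^2\le2sz^2+2ka^2 .
\]
Squaring (\ref{eq:pass}) and summing over $j\in J'$ gives
\[
z^2\le16s\big(\kappa\|v\|_G^2+2a^2+2\ell z^2\big)+4s\xi^2(sz^2+ka^2).
\]
The coefficient of $z^2$ on the right is at most $1/4+1/400<1/2$. Therefore
\[
z^2\le32s\kappa\|v\|_G^2+\Big(64s+\frac k{200s}\Big)a^2\le\frac k{72s}\big(\|v\|_G^2+a^2\big),
\]
where we used $k\ge7200s^2\kappa$. This is (b). Lemma~\ref{lem:key} now gives the theorem, because $24s\beta=k/3$.

\section*{Appendix D. [Proof of Proposition~\ref{prop:hard}]}

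Given a system of rational linear equations in $r$ unknowns, it is NP-hard to approximate within any constant factor the least number $\mathrm{OPT}$ of equations violated by an assignment \citep{arora}. Repeat each equation $L=r^C+1$ times, and write the resulting system of $m$ equations as $Az=b$.

Let $\Pi$ be the projector onto the orthogonal complement of the range of $A$, and let $\phi_j$ be its $j$th column. No $\phi_j$ is zero, because vectors in the range of $A$ agree on the copies of an equation. Take $N=m$, the kernel matrices $\phi_j\phi_j^\top$, and the labels $\Pi b$, with $b$ scaled so that the labels lie in $[-1,1]$.

The correlation matrix is $G=\Lambda\Pi\Lambda$, where $\Lambda=\mathrm{diag}(1/\|\phi_j\|)\succeq I$. It has the same eigenvalues as $\Pi\Lambda^2\Pi\succeq\Pi$, so $\lambda_{r+1}\ge1$. Moreover, $\sum_jc_j\phi_j=\Pi b$ holds exactly when $c=b-Az$ for some $z$. Thus the sparsest exact fit uses $s=L\cdot\mathrm{OPT}$ kernels.

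The squared distance from $\Pi b$ to the span of any set of the $\phi_j$ is a rational number of polynomial bit length. So we can choose $\epsilon$, with $\ln(1/\epsilon)$ polynomial, such that every set of kernels achieving loss at most $\epsilon$ admits an exact fit.

Run the supposed algorithm for every $s\le m$ within its time bound, refit on each returned set, and keep the sparsest exact fit. The corresponding $z$ violates at most $CL\cdot\mathrm{OPT}+r^C<L(C\cdot\mathrm{OPT}+1)$ of the repeated equations. It therefore violates at most $C\cdot\mathrm{OPT}$ of the original ones. This is a constant-factor approximation, so $\mathrm P=\mathrm{NP}$.

\end{document}
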